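# Conditional mutual information of agnostic learning in VC classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every hypothesis class of VC dimension $d$ has a proper learning algorithm whose conditional mutual information is $O(d)$ and whose expected empirical risk, on every dataset of size $n$, is within $\sqrt{d/n}$ of the minimum. This proves the agnostic conjecture of Steinke and Zakynthinou. The best previous bound was $O(d\log(n/d))$. More generally, we show that minimizing the empirical risk to within $\alpha$ has worst-case information cost
$$\Theta\Big(d\log\Big(2+\frac{\sqrt{nd}}{d+\alpha n}\Big)\Big)$$
for all $n\ge 2d$ and $0\le\alpha\le 1/16$. The $O(d)$ bound extends to all bounded losses of pseudo-dimension $d$. The algorithm runs a multiscale Gibbs rule on a cover built from a hidden random subsample.

## 1 Introduction

The generalization error of a learning algorithm can be controlled by the complexity of its hypothesis space or by the information that its output carries about the data. A basic question is whether the second method can always recover the guarantees of the first. The mutual information bounds of Russo and Zou [1] and Xu and Raginsky [2] cannot, since learning even one-dimensional thresholds may require an unbounded amount of information [3, 4]. Steinke and Zakynthinou [5] removed this obstacle by introducing the conditional mutual information (CMI). They showed that every class of VC dimension $d$ has an empirical risk minimization (ERM) algorithm with CMI $O(d\log n)$, and their argument gives $O(d\log(n/d))$. The resulting risk bound exceeds the optimal $\sqrt{d/n}$ by an unbounded factor. In a COLT open problem [6], they conjectured that CMI $O(d)$ is achievable if the empirical risk is minimized only approximately: to within $O(\sqrt{d/n})$ in the agnostic case, and to within $O(d/n)$ in the realizable case.

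Later work has either treated the realizable case or changed the information measure. Haghifam et al. [7] refuted the realizable conjecture for proper algorithms, and proved logarithm-free bounds for stable compression schemes. Hanneke and Wang [8] recently obtained an $O(d)$ bound in the realizable case for a majority vote. Their bound concerns the evaluated CMI, which measures only the information in the losses of the output. In the agnostic case, the bounds of Grünwald et al. [9] for general VC classes retain the logarithm. Chained information bounds [10, 11] do recover the rate $\sqrt{d/n}$, but they use a weighted sum over coarsenings of the output and do not bound the CMI of the output itself.

In this paper, we prove the agnostic conjecture with a proper algorithm and with the CMI of the full output hypothesis. We also determine how the CMI must grow as the optimization error falls below $\sqrt{d/n}$. We do not address the realizable conjecture for improper algorithms, and we make no claim of computational efficiency.

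The algorithm builds an empirical cover from part of the data and then selects an element of it. This two-stage structure goes back to Buescher and Kumar [12]. It was analyzed through mutual information in [2, Sec. 4.2], and it is used in semi-private learning [13]. Those analyses treat the first part of the data as given, whereas the CMI charges for both stages, and a counting bound costs $d\log(n/d)$ for either one. We reduce the cost of the selection by descending a hierarchy of nets at decreasing temperatures, an idea related to the multilevel Gibbs distributions of Asadi and Abbe [14]. We reduce the cost of the cover by building it from a sparse random subsample whose indices are never released. A hypercontractive inequality then divides the counting bound by the logarithm of the inverse sampling rate, which cancels the factor $\log(n/d)$.

We now fix the notation. There is an instance space $\mathsf Z$, a hypothesis space $\mathsf W$, and a loss $\ell:\mathsf W\times\mathsf Z\to[0,1]$. The empirical risk on $s=(z_1,\dots,z_n)$ and the population risk under a distribution $\mu$ are
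$$L_s(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad L_\mu(w)=\int\ell(w,z)\,\mu(\mathrm dz).$$
A learning algorithm $P_{W|S}$ maps a dataset $S$ to a random hypothesis $W$. Unless stated otherwise it is proper, meaning that $W\in\mathsf W$. We call it an *$\alpha$-ERM algorithm* if
$$\mathbb E[L_s(W)\mid S=s]\le\inf_{w\in\mathsf W}L_s(w)+\alpha\qquad\text{for every }s\in\mathsf Z^n. \tag{1}$$
The *pseudo-dimension* of $\ell$ is the VC dimension of the sets $\{(z,t):\ell(w,z)\ge t\}$, $w\in\mathsf W$. In binary classification, $\mathsf Z=\mathsf X\times\{0,1\}$ and $\ell(w,(x,y))=\mathbf 1\{w(x)\ne y\}$, and the pseudo-dimension equals the VC dimension of $\mathsf W$. Throughout, $1\le d\le n$ and
$$r\triangleq n/d.$$
Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between statements.

## 2 Information complexity of approximate risk minimization

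A *supersample* is an array $\tilde z=(\tilde z_{i,\sigma})_{i\in[n],\,\sigma\in\{\pm1\}}$ of $2n$ instances. Let $U$ be uniform on $\{\pm1\}^n$, and run the algorithm on $S=(\tilde z_{i,U_i})_{i\in[n]}$. Its distribution-free CMI is
$$\mathrm{CMI}(P_{W|S})\triangleq\sup_{\tilde z}I(W;U).$$
This dominates the CMI under any data distribution, which averages over $\tilde z$ instead of taking the supremum. Steinke and Zakynthinou [5] proved that, for $S\sim\mu^{\otimes n}$,
$$\big|\mathbb E[L_\mu(W)-L_S(W)]\big|\le\sqrt{\frac{2\,\mathrm{CMI}(P_{W|S})}{n}}. \tag{2}$$
Their agnostic conjecture [6] asserts that every class of VC dimension $d$ has an $O(\sqrt{d/n})$-ERM algorithm with CMI $O(d)$. Our main result implies it.

**Theorem 1** (proved in Section 3)**.** *Suppose $\ell$ has pseudo-dimension at most $d$. For every $\alpha>0$, there is an $\alpha$-ERM algorithm with*
$$\mathrm{CMI}(P_{W|S})\le Cd\log\Big(2+\frac{\sqrt{d/n}}{\alpha}\Big).$$

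Taking $\alpha=\sqrt{d/n}$, and using (1), (2) and $\mathbb E\inf_wL_S(w)\le\inf_wL_\mu(w)$, we obtain the following.

**Corollary 1.** *Every class of VC dimension $d$ has a $\sqrt{d/n}$-ERM algorithm with $\mathrm{CMI}(P_{W|S})\le Cd$. For this algorithm, (2) yields*
$$\mathbb E[L_\mu(W)]\le\inf_{w\in\mathsf W}L_\mu(w)+C\sqrt{d/n}\qquad\text{for every }\mu. \tag{3}$$

As in [5], our algorithm breaks ties using a well-ordering of $\mathsf W$. For a fixed dataset or supersample, all its random variables have finite ranges, so Theorem 1 needs no measurability assumption. Statement (3) presupposes that the algorithm is measurable in the data. This holds, for example, when $\mathsf W$ is countable and each $\ell(w,\cdot)$ is measurable.

## 3 Upper-bounding the CMI via a hidden subsample

### 3.1 An information inequality for the erasure channel

We first consider a question that does not involve learning. Let $U$ be uniform on $\{\pm1\}^n$. Let $T\subseteq[n]$ contain each index independently with probability $p$, independently of $U$, and set
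$$Y_i=U_i\,\mathbf 1\{i\in T\}. \tag{4}$$
A random variable $W$ with $M$ possible values always satisfies $I(W;U)\le\log M$. The next lemma improves this by a factor of order $\log(1/p)$ when $W$ can be approximately simulated from $Y$.

**Lemma 1** (proved in Appendix A)**.** *Let $0<p\le1/2$. Let $W$ be jointly distributed with $(U,Y)$ and take values in a fixed set of size at most $M$. For every kernel $Q_{W|Y}$ into that set,*
$$I(W;U)\le 2D(P_{W|U,Y}\,\|\,Q_{W|Y}\mid P_{U,Y})+\frac{2\log4}{\log(2/p)}\,\log M. \tag{5}$$

Here the conditional divergence is the average of $D(P_{W|U,Y}\|Q_{W|Y})$ over $(U,Y)$. The proof combines a Donsker–Varadhan change of measure, as used in [1, 2], with hypercontractivity. Hypercontractivity of channels goes back to Ahlswede and Gács [15], and the erasure channel was studied by Nair and Wang [16]. We give a direct proof of the estimate we need.

It matters that $T$ is hidden. The pair consisting of $T$ and the subsample can carry $pn\log2$ nats about $U$, which will be much larger than $d$.

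### 3.2 Canonical hypotheses

To use Lemma 1, we need the output to lie in a small set that depends on the supersample but not on $U$ or $T$. Fix a parameter $K\ge1$ and put
$$\gamma=\frac1{K\sqrt r}.$$
We replace $\ell$ by the rounded loss $\gamma\lfloor\ell/\gamma\rfloor$. The rounded loss is at least $t$ exactly when $\ell\ge\gamma\lceil t/\gamma\rceil$, so rounding does not increase the pseudo-dimension. An $\alpha$-ERM algorithm for the rounded loss is an $(\alpha+\gamma)$-ERM algorithm for the original one. In the construction below and in Lemmas 2–4, $\ell$ and $L_s$ refer to the rounded loss.

The losses of a hypothesis on $2n$ instances are determined by at most $2n/\gamma$ comparisons with thresholds. By Sauer's lemma, the number of distinct loss vectors on a supersample is therefore at most
$$M\triangleq(2er/\gamma)^d. \tag{6}$$

Fix a well-ordering of $\mathsf W$. Call $w$ *canonical* for a collection of instances if it is the first hypothesis with its loss vector on that collection. Enlarging the collection can only shrink the set of hypotheses that agree with $w$. Hence a hypothesis that is canonical for part of a supersample is canonical for the whole supersample. There are at most $M$ such hypotheses.

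In particular, the first minimizer of $L_S$ is canonical for $S$, so the algorithm that outputs it satisfies
$$\mathrm{CMI}(P_{W|S})\le\log M=d\log(2eKr^{3/2}). \tag{7}$$
This is the argument of [5]. In binary classification no rounding is needed, and it gives an exact ERM algorithm with
$$\mathrm{CMI}(P_{W|S})\le d\log(2er). \tag{8}$$

Fix an absolute constant $r_0\ge100$ such that $r^{1/8}\ge56\log r$ for all $r>r_0$. If $r\le r_0$ or $K\ge r^{1/8}$, then (7) is already at most $Cd\log(2K)$. We may therefore concentrate on the range
$$r>r_0,\qquad 1\le K<r^{1/8}. \tag{9}$$
In this range we set $p=r^{-1/4}$. Then
$$p\le\tfrac12,\qquad \gamma\ge r^{-5/8},\qquad \log M\le2d\log r,\qquad pn\gamma\ge dr^{1/8}\ge56\,d\log r. \tag{10}$$

### 3.3 Multiscale Gibbs algorithm

Let $J\ge1$ be the smallest integer with $16^{-J}\le\gamma$, and define the inverse temperatures
$$\beta_j=2^jd/\gamma,\qquad j=1,\dots,J.$$
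On input $S=(Z_1,\dots,Z_n)$, the algorithm takes three steps.

**Step 1: candidates.** Draw $T\subseteq[n]$ by keeping each index independently with probability $p$. The candidates are the hypotheses that are canonical for $(Z_i)_{i\in T}$. For $w,w'\in\mathsf W$, define
$$\rho(w,w')=\frac1{\max\{|T|,1\}}\sum_{i\in T}|\ell(w,Z_i)-\ell(w',Z_i)|.$$

**Step 2: tree.** Let $N_0$ consist of the first candidate. For $j=1,\dots,J$, scan the candidates in order and extend $N_{j-1}$ to a maximal set $N_j$ whose pairwise $\rho$-distances exceed $16^{-j}$. Every candidate is then within $16^{-j}$ of $N_j$. This also holds for $j=0$, since $\rho\le1$.

The nodes at level $j$ are the elements of $N_j$. The parent $\pi_j(v)$ of $v\in N_j$ is the first $u\in N_{j-1}$ with $\rho(u,v)\le16^{1-j}$. Each node at a level below $J$ has its own copy as a child, so the leaves are exactly the nodes at level $J$.

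**Step 3: descent.** Give each node $v\in N_j$ the score
$$m_j(v)=\min\{L_S(w):w\text{ is a leaf of the subtree rooted at }v\}.$$
Start at the root $V_0$. For $j=1,\dots,J$, choose $V_j$ among the children $v$ of $V_{j-1}$ with probability proportional to $e^{-\beta_jm_j(v)}$. Output $W=V_J$.

The tree depends only on the subsample, while the scores use the whole dataset. The size of the tree is controlled by Haussler's packing theorem [17]: in a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, a subset whose pairwise $L^1(\nu)$-distances exceed $\varepsilon\in(0,1]$ has at most $e(d+1)(2e/\varepsilon)^d$ elements, for any probability measure $\nu$. Taking $\varepsilon=16^{-j}$ gives
$$\log(2|N_j|)\le7dj,\qquad j\ge1. \tag{11}$$

The choice of $\beta_j$ balances two effects. Level $j$ adds about $dj/\beta_j$ to the empirical risk. The score differences among siblings fluctuate with $U$ by about $4^{-j}\sqrt{j/r}$, which costs about $\beta_j4^{-j}\sqrt{j/r}$ nats. Both series converge when $\beta_j$ grows as $2^j$.

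### 3.4 Empirical risk and information of the algorithm

The three lemmas of this subsection assume (9). For a fixed supersample, define
$$\tilde\rho(w,w')=\frac1{2n}\sum_{i=1}^n\sum_{\sigma=\pm1}|\ell(w,\tilde z_{i,\sigma})-\ell(w',\tilde z_{i,\sigma})|.$$
With the supersample fixed, both $\rho$ and the tree are functions of the vector $Y$ in (4). The first lemma shows that hypotheses that are close on the subsample are close on the supersample.

**Lemma 2** (proved in Appendix B)**.** *For every supersample, the event*
$$G=\big\{\tilde\rho(w,w')\le\max\{4\rho(w,w'),\gamma\}\text{ for all }w,w'\in\mathsf W\big\}$$
*is determined by $Y$ and has probability at least $1-r^{-2}$.*

**Lemma 3** (proved in Appendix C)**.** *The multiscale Gibbs algorithm is a $19\gamma$-ERM algorithm for the rounded loss.*

**Lemma 4** (proved in Appendix D)**.** *For every supersample, there is a kernel $Q_{W|Y}$, supported on the leaves of the tree, such that*
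$$D(P_{W|U,Y}\,\|\,Q_{W|Y}\mid P_{U,Y})\le7d\lceil2\log_2K\rceil+601d.$$

The kernel in Lemma 4 uses the whole supersample. It appears only in the analysis.

*Proof of Theorem 1.* Choose $K=\max\{1,20/(\alpha\sqrt r)\}$, so that $20\gamma\le\alpha$.

If (9) fails, output the first minimizer of the rounded empirical risk. This is a $\gamma$-ERM algorithm for the original loss, and its CMI is at most $Cd\log(2K)$ by (7).

If (9) holds, use the multiscale Gibbs algorithm. By Lemma 3, it is a $20\gamma$-ERM algorithm for the original loss. Fix a supersample. Every leaf of every possible tree is canonical for this supersample, so Lemma 1 applies with the $M$ in (6). By Lemma 4 and (10),
$$I(W;U)\le14d\lceil2\log_2K\rceil+1202d+\frac{(2\log4)(2d\log r)}{\frac14\log r}\le14d\lceil2\log_2K\rceil+1225d.$$

In both cases the CMI is at most $Cd\log(2K)$, and the theorem follows from the choice of $K$. ∎

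## 4 Lower bounds on the CMI

In this section, we show that Theorem 1 is sharp in binary classification.

### 4.1 Arbitrary VC classes

At a suitable accuracy of order $\sqrt{d/n}$, information of order $d$ is necessary for every class, even for improper algorithms.

**Theorem 2** (proved in Appendix E)**.** *Let $\mathsf W$ have VC dimension $d$. Every algorithm that outputs a binary classifier, not necessarily in $\mathsf W$, and satisfies (1) with $\alpha=\frac18\sqrt{d/n}$ has $\mathrm{CMI}(P_{W|S})\ge d/32$.*

Together with Theorem 1, this shows that the least CMI achievable at this accuracy equals the VC dimension up to absolute constants, for each individual class.

### 4.2 Products of thresholds

For other accuracies we use a specific class. Let $\mathsf X=[d]\times\{1,2,\dots\}$, and let $\mathsf W_d$ consist of the classifiers
$$w(b,x)=\mathbf 1\{x>t_b\},\qquad (t_1,\dots,t_d)\in\{0,1,2,\dots\}^d.$$
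Its VC dimension is $d$. Put
$$\Lambda\triangleq\frac{\sqrt{nd}}{d+\alpha n}=\frac{\sqrt r}{1+\alpha r}.$$

**Theorem 3** (proved in Appendix F)**.** *Let $n\ge2d$ and $0\le\alpha\le1/16$. Every $\alpha$-ERM algorithm for $\mathsf W_d$ satisfies*
$$\mathrm{CMI}(P_{W|S})\ge\max\Big\{\frac d2,\ \frac d4\log\frac{\Lambda}{81}\Big\}\ge\frac d{13}\log(2+\Lambda).$$

The first term holds because, on a suitably chosen supersample, each useful threshold identifies a training point. Its proof uses Ramsey's theorem, in the manner of the lower bounds for private learning [18] and PAC-Bayes analysis [4]. The second term is the cost of locating the near-maxima of $d$ independent random walks.

Since $\Lambda\ge\frac12\min\{\sqrt r,1/(\alpha\sqrt r)\}$, the better of Theorem 1 and (8) matches Theorem 3.

**Corollary 2.** *For $n\ge2d$ and $0\le\alpha\le1/16$,*
$$\sup_{\mathsf W:\ \mathrm{VC}(\mathsf W)=d}\ \ \inf_{\alpha\text{-ERM }P_{W|S}}\mathrm{CMI}(P_{W|S})=\Theta\Big(d\log\Big(2+\frac{\sqrt{nd}}{d+\alpha n}\Big)\Big),$$
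*with absolute implied constants.*

Thus the logarithm in (8) is unavoidable for exact ERM. As $n/d$ grows, the worst-case CMI stays $O(d)$ if and only if $\alpha=\Omega(\sqrt{d/n})$, so the accuracy in the conjecture is the best possible.

## Appendix A: Proof of Lemma 1

We use the Donsker–Varadhan inequality [19, Sec. 4.9]: for probability measures $P,Q$ and a bounded function $F$,
$$\mathbb E_P[F]\le D(P\|Q)+\log\mathbb E_Q[e^F]. \tag{A.1}$$
We also need the following estimate.

**Lemma A.1.** *Let $0<p\le1/2$ and $q=1+\frac{\log4}{\log(2/p)}\in(1,2]$. For every $f:\{-1,0,1\}^n\to[0,\infty)$,*
$$\mathbb E\big[\mathbb E[f(Y)\mid U]^2\big]\le\big(\mathbb E[f(Y)^q]\big)^{2/q}.$$

*Proof.* Let $\phi(x)=x^q-1-q(x-1)$, which is nonnegative for $x\ge0$. We claim that
$$\phi(x)\ge p(x-1)^2\qquad\text{for }0\le x\le2/p. \tag{A.2}$$
By Taylor's formula, for $x\ne1$,
$$\frac{\phi(x)}{(x-1)^2}=\int_0^1(1-t)\,\phi''(1+t(x-1))\,\mathrm dt.$$
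Since $q\le2$, the function $\phi''$ is nonincreasing, and hence so is this ratio. It suffices to check $x=2/p$. There $x^{q-1}=4$, so
$$\phi(x)\ge(4-q)x\ge2x=px^2\ge p(x-1)^2.$$

Now let $n=1$. We may assume $\mathbb E f(Y)=1$. Then $a=f(1)$ and $b=f(-1)$ lie in $[0,2/p]$, and $\mathbb E[f(Y)\mid U]=1+Up(a-b)/2$. By (A.2),
$$\mathbb E\big[\mathbb E[f(Y)\mid U]^2\big]\le1+\frac{p^2}2\big((a-1)^2+(b-1)^2\big)\le1+\frac p2\big(\phi(a)+\phi(b)\big)\le1+\mathbb E\phi(f(Y)).$$
The last expression equals $\mathbb E f(Y)^q$. It is at least $1$, so raising it to the power $2/q\ge1$ does not decrease it. This proves the case $n=1$.

For the induction step, let $U',Y'$ denote the first $n-1$ coordinates, and put $h(u',y)=\mathbb E[f(Y',y)\mid U'=u']$. Then
$$\begin{aligned}
\mathbb E\big[\mathbb E[f(Y)\mid U]^2\big]&\le\mathbb E_{U'}\Big[\big(\mathbb E_{Y_n}h(U',Y_n)^q\big)^{2/q}\Big]\\
&\le\Big(\mathbb E_{Y_n}\Big[\big(\mathbb E_{U'}h(U',Y_n)^2\big)^{q/2}\Big]\Big)^{2/q}\le\big(\mathbb E f(Y)^q\big)^{2/q}.
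\end{aligned}$$
The three steps use the case $n=1$, Minkowski's inequality in $L^{2/q}$, and the induction hypothesis. ∎

*Proof of Lemma 1.* Let $Q$ be the joint law $P_{U,Y}\otimes Q_{W|Y}$. Let $\kappa$ be the conditional divergence in (5), which we may assume finite. By data processing, $D(P_{U,W}\|Q_{U,W})\le\kappa$.

On the support of $Q_{U,W}$, define $g(u,w)=Q_{W|U}(w|u)/Q_W(w)$. Then
$$\begin{aligned}
I(W;U)&\le D(P_{U,W}\|P_U\otimes Q_W)\\
&=D(P_{U,W}\|Q_{U,W})+\mathbb E_P[\log g(U,W)]\\
&\le2\kappa+\log\mathbb E_Q[g(U,W)],
\end{aligned} \tag{A.3}$$
where the last step is (A.1) with $F=\log g$.

For each $w$, apply Lemma A.1 to $f(y)=Q_{W|Y}(w|y)$. Since $0\le f\le1$, we have $\mathbb E f(Y)^q\le Q_W(w)$, and so
$$\mathbb E\big[Q_{W|U}(w|U)^2\big]\le Q_W(w)^{2/q}.$$
Summing over the support of $Q_W$ gives
$$\mathbb E_Q[g(U,W)]=\sum_w\frac{\mathbb E[Q_{W|U}(w|U)^2]}{Q_W(w)}\le\sum_wQ_W(w)^{2/q-1}\le M^{2-2/q}.$$
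The last inequality follows from concavity, as $0\le2/q-1<1$. Since $2-2/q\le2(q-1)$, substitution into (A.3) proves (5). ∎

## Appendix B: Proof of Lemma 2

The event $G$ depends only on $\rho$, and hence only on $Y$. Fix $w,w'$ with $\tilde\rho(w,w')>\gamma$. The sum
$$\sum_{i=1}^n\mathbf 1\{i\in T\}\,|\ell(w,\tilde z_{i,U_i})-\ell(w',\tilde z_{i,U_i})|$$
has independent terms in $[0,1]$ and mean $pn\tilde\rho(w,w')$. By the Chernoff bound, it is at least half its mean except with probability $e^{-pn\gamma/8}$. Also $|T|\le2pn$ except with probability $e^{-pn/3}$. When both bounds hold, $\rho(w,w')\ge\tilde\rho(w,w')/4$.

Both distances depend only on the loss vectors of $w$ and $w'$ on the supersample, and there are at most $M^2$ pairs of such vectors. By (10),
$$\mathbb P[G^c]\le M^2e^{-pn\gamma/8}+e^{-pn/3}\le r^{-3d}+r^{-7d}\le r^{-2}.\qquad∎$$

## Appendix C: Proof of Lemma 3

Fix a dataset $s$. The rounded loss takes finitely many values, so $L_s$ has a minimizer $w^*$.

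We first compare the best leaf with $w^*$. Some candidate has $\rho$-distance zero from $w^*$, so some leaf $v$ has $\rho(v,w^*)\le16^{-J}\le\gamma$. Apply Lemma 2 to the supersample whose two columns both equal $s$. On $G$,
$$L_s(v)-L_s(w^*)\le\tilde\rho(v,w^*)\le4\gamma.$$
Off $G$ the difference is at most $1$, and $\mathbb P[G^c]\le r^{-2}\le\gamma$. Therefore
$$\mathbb E[m_0(V_0)]\le L_s(w^*)+5\gamma. \tag{C.1}$$

Next we bound the loss from the descent. If $P(v)\propto e^{-\beta m(v)}$ on a set of size $k$, and $H(P)$ is its entropy, then
$$\mathbb E_P[m]=\frac1\beta\Big(H(P)-\log\sum_ve^{-\beta m(v)}\Big)\le\min_vm(v)+\frac{\log k}\beta.$$
The score of a node is the minimum of the scores of its children. Hence (11) gives
$$\mathbb E[m_j(V_j)\mid T,V_{j-1}]\le m_{j-1}(V_{j-1})+7\gamma j2^{-j}.$$
We sum over $j$ and use $\sum_{j\ge1}j2^{-j}=2$ and $m_J(V_J)=L_s(W)$. With (C.1), this gives $\mathbb E[L_s(W)]\le L_s(w^*)+19\gamma$. ∎

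## Appendix D: Proof of Lemma 4

Fix a supersample. For each $w$, define $\bar L(w)=\mathbb E[L_S(w)\mid Y]$ and
$$\xi(w)=L_S(w)-\bar L(w)=\frac1{2n}\sum_{i\notin T}U_i\big(\ell(w,\tilde z_{i,+1})-\ell(w,\tilde z_{i,-1})\big). \tag{D.1}$$
Let $\bar m_j$ be the scores computed from $\bar L$ in place of $L_S$. These are functions of $Y$.

Put $j_0=\min\{J,\lceil2\log_2K\rceil\}$. The kernel $Q_{W|Y}$ chooses a node uniformly at level $j_0$ and then descends as in Step 3, using the scores $\bar m_j$.

**A pointwise bound on the likelihood ratio.** Define
$$\Delta_j=\max_{v\in N_j}|\xi(v)-\xi(\pi_j(v))|,\qquad R_j=\sum_{k=j}^J\Delta_k.$$
Let $u$ be a node at level $j-1$. Every leaf $w$ below $u$ satisfies $|\xi(w)-\xi(u)|\le R_j$. Taking minima over leaves, every child $v$ of $u$ satisfies
$$|m_j(v)-\bar m_j(v)-\xi(u)|\le R_j.$$
The common shift $\xi(u)$ cancels when the Gibbs weights are normalized. The transition probabilities from $u$ to $v$ under the two scores therefore differ by a factor of at most $e^{2\beta_jR_j}$.

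A leaf determines its path from the root. Its ancestor at level $j_0$ has probability at most $1$ under the algorithm and exactly $1/|N_{j_0}|$ under $Q_{W|Y}$. Thus, for every leaf $w$,
$$\log\frac{P_{W|U,Y}(w|U,Y)}{Q_{W|Y}(w|Y)}\le\log|N_{j_0}|+2\sum_{j=j_0+1}^J\beta_jR_j\le7dj_0+\Gamma, \tag{D.2}$$
where
$$\Gamma\triangleq4\sum_{k=j_0+1}^J\beta_k\Delta_k.$$
The second inequality uses (11), $|N_0|=1$, and $\sum_{j\le k}\beta_j\le2\beta_k$.

**The expectation of $\Gamma$ on $G$.** Condition on a value of $Y$ for which $G$ holds. The tree is now fixed, and the signs $U_i$, $i\notin T$, are independent and uniform.

For $w,w'\in\mathsf W$, write $g=\ell(w,\cdot)-\ell(w',\cdot)$. By (D.1), $\xi(w)-\xi(w')$ is a Rademacher sum. Since $|g|\le1$, its squared coefficients sum to at most
$$\frac1{4n^2}\sum_{i=1}^n\big(g(\tilde z_{i,+1})-g(\tilde z_{i,-1})\big)^2\le\frac1{2n^2}\sum_{i,\sigma}|g(\tilde z_{i,\sigma})|=\frac{\tilde\rho(w,w')}n.$$
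It is therefore subgaussian with variance proxy $\tilde\rho(w,w')/n$.

For $v\in N_k$ with $1\le k\le J$, we have $\rho(v,\pi_k(v))\le16^{1-k}$, and $\gamma<16^{1-k}$ by the definition of $J$. On $G$, it follows that $\tilde\rho(v,\pi_k(v))\le64\cdot16^{-k}$. The maximal inequality for subgaussian variables [19, Sec. 2.5] and (11) give
$$\mathbb E[\Delta_k\mid Y]\le\sqrt{\frac{128\cdot16^{-k}}n\log(2|N_k|)}\le30\cdot4^{-k}\sqrt{k/r}.$$
Recall that $\beta_k=2^kdK\sqrt r$. Every $k$ in the sum defining $\Gamma$ exceeds $2\log_2K$, so $K\le2^{k/2}$. Hence, on $G$,
$$\mathbb E[\Gamma\mid Y]\le120d\sum_{k=j_0+1}^JK\sqrt k\,2^{-k}\le120d\sum_{k\ge1}\sqrt k\,2^{-k/2}\le600d.$$

**The contribution of $G^c$.** We always have $|\xi|\le1/2$, so $\Delta_k\le1$. Since $2^J\le2\gamma^{-1/4}$, (10) gives
$$\Gamma\le8\beta_J\le16d\gamma^{-5/4}\le16dr.$$
By Lemma 2, $\mathbb E[\Gamma\mathbf 1_{G^c}]\le16d/r\le d$.

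Altogether $\mathbb E\Gamma\le601d$. Setting $w=W$ in (D.2) and taking expectations proves the lemma. ∎

## Appendix E: Proof of Theorem 2

Let $x_1,\dots,x_d$ be shattered by $\mathsf W$. Partition $[n]$ into blocks $B_1,\dots,B_d$, each of size at least $\lfloor r\rfloor\ge r/2$. For $i\in B_b$, set $\tilde z_{i,+1}=(x_b,0)$ and $\tilde z_{i,-1}=(x_b,1)$. Then
$$\min_{w\in\mathsf W}L_S(w)=\frac12-\frac1{2n}\sum_{b=1}^d\Big|\sum_{i\in B_b}U_i\Big|.$$
By Khintchine's inequality, each absolute value has mean at least $\sqrt{|B_b|/2}\ge\sqrt r/2$. Thus (1) implies
$$\mathbb E[L_S(W)]\le\frac12-\frac14\sqrt{d/n}+\alpha=\frac12-\frac18\sqrt{d/n}.$$

We now use [2, Lemma 1]. It states that if a function of $(U,W)$ is $\sigma$-subgaussian under $P_U\otimes P_W$, then its means under the joint and product laws differ by at most $\sqrt{2\sigma^2I(W;U)}$. For every fixed binary classifier $w$, $L_S(w)$ has mean $1/2$ and is $1/(2\sqrt n)$-subgaussian, so the same holds for $L_S(W)$ under the product law. Consequently,
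$$\frac18\sqrt{\frac dn}\le\sqrt{\frac{I(W;U)}{2n}},$$
that is, $I(W;U)\ge d/32$. ∎

## Appendix F: Proof of Theorem 3

Write $(\tau_1,\dots,\tau_d)$ for the output thresholds. We prove the two lower bounds on different supersamples.

**Lemma F.1.** *Under the conditions of Theorem 3, $\mathrm{CMI}(P_{W|S})\ge d/2$.*

*Proof.* Let $m=\lfloor n/(2d)\rfloor\ge n/(4d)$. Partition $[n]$ into $d$ consecutive blocks of size at least $2m$, and let $b(i)$ be the block containing $i$. Set $y_i=0$ for the first $m$ indices of each block and $y_i=1$ for the rest. An increasing tuple $x=(x_1,\dots,x_n)$ of positive integers defines the dataset
$$s(x)=\big(((b(i),x_i),y_i)\big)_{i\in[n]},$$
on which the minimum empirical risk is zero.

Call block $b$ *good* if $\tau_b$ is at least the first $x_i$ of that block and less than the last. A block that is not good contributes at least $m$ errors. By (1), the expected number of good blocks is at least $d-\alpha n/m\ge3d/4$.

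Fix $\eta>0$. Color each set $a=\{a_0<\dots<a_n\}$ of positive integers by the array
$$\Big(\big\lfloor\eta^{-1}\,\mathbb P[\tau_b\le a_k\mid S=s(a\setminus\{a_k\})]\big\rfloor\Big)_{b\in[d],\ 0\le k\le n}.$$
There are finitely many colors. By Ramsey's theorem, there is an infinite set $\{h_1<h_2<\cdots\}$ all of whose $(n+1)$-element subsets have the same color. Suppose the tuple $x$ and two further points $h<h'$ are taken from this set, and $[h,h']$ contains no $x_i$. Then $h$ and $h'$ have the same rank relative to $x$, so
$$\mathbb P[h<\tau_b\le h'\mid S=s(x)]\le\eta\qquad\text{for every }b. \tag{F.1}$$

Define a supersample by
$$x_{i,-1}=h_{6i-4},\qquad x_{i,+1}=h_{6i-1},\qquad \tilde z_{i,\sigma}=((b(i),x_{i,\sigma}),y_i).$$
To each supersample point $h_k$, assign the window $(h_{k-1},h_{k+1}]$. These $2n$ windows are disjoint subsets of $(h_1,h_{6n}]$. For each value of $U$, removing the windows of the selected points from $(h_1,h_{6n}]$ leaves at most $n+1$ intervals, and (F.1) applies to each. Let $E$ be the event that no threshold falls in any of these intervals. Then $\mathbb P[E^c]\le\delta\triangleq(n+1)d\eta$.

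From $W$ alone, we make the following guesses: whenever $\tau_b$ lies in the window of $x_{i,\sigma}$ with $b(i)=b$, guess that $U_i=\sigma$. Let $N(W)$ be the number of guesses. They concern distinct coordinates of $U$. On $E$, all guesses are correct and every good block produces one, so
$$\mathbb E[N(W)\mathbf 1_E]\ge3d/4-d\delta.$$

For $A>0$, let $F(U,W)=N(W)\log2$ if all guesses are correct, and $F(U,W)=-A$ otherwise. Under $P_U\otimes P_W$, given $W$, all guesses are correct with probability $2^{-N(W)}$. The mean of $e^F$ under this law is therefore at most $1+e^{-A}$. By (A.1),
$$\mathrm{CMI}(P_{W|S})\ge I(W;U)\ge(3d/4-d\delta)\log2-A\delta-\log(1+e^{-A}).$$
Letting $\eta\to0$ and then $A\to\infty$ gives the lower bound $\frac34d\log2\ge d/2$. ∎

**Lemma F.2.** *Under the conditions of Theorem 3, $\mathrm{CMI}(P_{W|S})\ge\frac d4\log(\Lambda/81)$.*

*Proof.* We may assume $\Lambda>81$. Partition $[n]$ into $d$ blocks of sizes $n_b\ge r/2$, and write $U^b=(U^b_1,\dots,U^b_{n_b})$ for the signs in block $b$. Let the $k$th pair of block $b$ have instance $(b,k)$, with label $0$ for the sign $+1$ and label $1$ for the sign $-1$.

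Define the random walk $X_b(t)=\sum_{k\le t}U^b_k$ for $0\le t\le n_b$. Threshold $t$ makes $\#\{k:U^b_k=1\}-X_b(t)$ errors in block $b$. The excess number of errors of the output in this block is thus
$$D_b=\max_tX_b(t)-X_b(\min\{\tau_b,n_b\})\ge0.$$
By (1), $\sum_b\mathbb E D_b\le\alpha n$. At least $d/2$ blocks therefore have $\mathbb E D_b\le2\alpha r$. For each of them, the event $E_b=\{D_b\le4\alpha r\}$ has probability at least $1/2$.

We next bound the probability of $E_b$ when $W$ and $U^b$ are independent. Condition on $W$. One of the two sides of $\min\{\tau_b,n_b\}$ has length $k\ge n_b/2\ge r/4$. On $E_b$, the simple random walk read outward along that side stays below $h=\lfloor4\alpha r\rfloor+1$. By the reflection principle, the probability of this equals the probability that the walk ends in $[-h,h-1]$. That interval contains $h$ integers of the correct parity, each with probability at most $1/\sqrt k$. Hence
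$$(P_{U^b}\otimes P_W)(E_b)\le\frac{2(4\alpha r+1)}{\sqrt r}\le\frac8\Lambda.$$

Applying (A.1) with $F=\mathbf 1_{E_b}\log\Lambda$ gives
$$I(W;U^b)\ge\tfrac12\log\Lambda-\log9$$
for at least $d/2$ blocks. The vectors $U^b$ are independent, so $I(W;U)\ge\sum_bI(W;U^b)$, and the lemma follows. ∎

*Proof of Theorem 3.* The two lemmas give the first inequality. For the second, let $x=\max\{\frac12,\frac14\log(\Lambda/81)\}$. Then $2+\Lambda\le83e^{4x}$, and so $\log(2+\Lambda)\le\log83+4x\le13x$. ∎
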